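\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\IN}{\mathcal{I}_N}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{Eigenvalue degeneracy in random matrices \\ with arbitrary independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shimura found the limiting degeneracy probability of a sparse random matrix whose
non-zero entries are continuous, and asked about discontinuities away from the origin.
We answer this question for matrices whose $N^2$ complex entries are independent.
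If every atom of every off-diagonal entry has mass at most $1-p$, the eigenvalues are
distinct with probability at least $(1+2\mu)e^{-2\mu}-o(1)$, where $\mu=N(1-p)^N$.
No continuity, moment condition or identical distribution is required. Shimura's model
attains the bound, so it is asymptotically the most degenerate model in this class.
For identically distributed entries we determine the probability up to $o(1)$ for every
distribution. A different formula appears when the largest atom is not at the origin.
\end{abstract}

\medskip
Keywords: \par
eigenvalue degeneracy; discrete random matrices; sparse matrices; curve tangencies.

\section{Introduction}

A matrix has a multiple eigenvalue exactly when the discriminant of its characteristic
polynomial vanishes. Independent continuous entries avoid this event almost surely, but
entries with atoms need not. A paper \cite{SH} by Shimura in 2026 measured the effect of
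an atom at the origin. Its Theorem 4.13 is the following.

\begin{proposition}\label{shimura}
Let the entries of an $N\times N$ matrix be independent. Suppose that each is zero with
probability $1-p$ and is otherwise drawn from a distribution without atoms. If
$p=(\log N+c+o(1))/N$, the probability of $N$ distinct eigenvalues tends to
$(1+\lambda)e^{-\lambda}$ with $\lambda=2e^{-c}$.
\end{proposition}

Continuity is essential to the proof, because it reduces the problem to the existence of a
matching in a graph. The closing section of \cite{SH} asks for results when the distribution
has atoms at other points. Corollary 2.9 there shows that adding a deterministic matrix to
this model cannot increase the degeneracy probability. It gives no information when all the
entries are discrete.

Discrete entries were first treated in symmetric matrices. Tao and Vu \cite{TV} proved
that the spectrum is simple with high probability when the atom masses are bounded away
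from one, and Luh and Vu \cite{LV} considered sparse matrices. Without symmetry there is a
further difficulty: a multiple eigenvalue may have only one eigenvector. Ge \cite{GE}
overcame it for a fixed real entry distribution with mean zero and finite fourth moment.
Luh and O'Rourke \cite{LO} obtained an exponential bound in the subgaussian case, and also
treated directed random graphs of constant density. Eberhard \cite{EB} proved irreducibility
of the characteristic polynomial for fixed finitely supported integer distributions, in
general under the extended Riemann hypothesis. For sparse non-symmetric matrices, Shah,
Srivastava and Zeng \cite{SSZ} bounded the eigenvalue gaps after a complex Gaussian
perturbation of density $(\log N)^6/N$. At densities of order $(\log N)/N$, the rank and
invertibility of discrete matrices were studied in \cite{CV,AE,BR}. We know of no earlier
result on the simplicity of the whole spectrum of a discrete non-symmetric matrix at that density.

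In this paper, we remove the continuity assumption and determine how far
Proposition \ref{shimura} extends. Throughout, we put
\begin{equation}
\mu=N(1-p)^N,
\end{equation}
so that $2\mu\to\lambda$ in Proposition \ref{shimura}. The paper is organized as follows.

In \S 2, we bound the probability that a difference of two independent random polynomials
has a multiple root. The bound involves only the degree and the atom masses of the values.
It rests on the count of curve tangencies by Ellenberg, Solymosi and Zahl \cite{ESZ}, and it
is our tool for excluding Jordan blocks.

In \S 3, we introduce a model in which each off-diagonal entry takes two arbitrary values.
We show that its invariant subspaces of small support come only from the rows and columns
in which the rarer value never occurs. In \S 4, we show that a typical row is very unlikely to
take a prescribed value on any other eigenspace. For this we adapt the row replacement method of
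Kahn, Koml\'os and Szemer\'edi \cite{KKS} to sparse rows and an unknown eigenvalue.

In \S 5, these results are combined. If the entries are independent and the off-diagonal ones
have no atom heavier than $1-p$, we obtain (Theorem \ref{lower})
\begin{equation}\label{introlower}
\PP(N\text{ distinct eigenvalues})\geq(1+2\mu)e^{-2\mu}-o(1),
\end{equation}
uniformly in $p$ and in the distributions. If the entries are independent and identically
distributed, and the largest atom has mass $1-p$ and lies at $a$, then (Theorem \ref{iid})
equality holds in (\ref{introlower}) for $a=0$, while for $a\neq0$ the probability is
\begin{equation}
(1+\mu)(1+\mu+\mu^2)e^{-2\mu}+o(1).
\end{equation}
In particular, $(\log N)/N$ is the sharp threshold for a matrix of independent Bernoulli entries to have
distinct eigenvalues. An example shows that every limit between the bound (\ref{introlower})
and $1$ occurs for some matrices with independent entries.

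\section{Multiple roots of random polynomials}

A multiple root of $F-G$ is a point where the graphs of $F$ and $G$ are tangent.
The next lemma is the argument of \cite[Theorem 1]{ESZ}, specialized to graphs of polynomials.
We give the proof because we need the dependence on the degree.

\begin{lemma}\label{tangency}
Let $\mathcal F\subset\CC[z]$ be a set of $n\geq1$ polynomials of degree at most $N$.
Then there is $F\in\mathcal F$ such that at most $6N\sqrt n$ points are multiple roots of
$F-G$ for some $G\in\mathcal F\setminus\{F\}$.
\end{lemma}

\begin{proof}
This is clear for $n\leq2$. For $n\geq3$, put $D=\lceil\sqrt{3n}\,\rceil-1<n$.
The polynomials $Q(z,x,y)$ of degree at most $DN$ in $z$ and at most $D$ in each of $x,y$
form a space of dimension
\[
(DN+1)(D+1)^2>n(3DN+1).
\]
Since $Q(z,F(z),F'(z))$ has degree at most $3DN$, some non-zero $Q$ in this space satisfies
$Q(z,F,F')\equiv0$ for all $F\in\mathcal F$. Take such a $Q$ of least degree in $y$.
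It depends on $y$, since otherwise it would have $n>D$ roots in $\CC[z]$ as a polynomial in $x$.
Hence $Q_y=\partial Q/\partial y$ is non-zero, and by minimality $Q_y(z,F,F')\not\equiv0$
for some $F\in\mathcal F$.

Suppose that $G\in\mathcal F\setminus\{F\}$ and that $G-F$ vanishes to order exactly $m\geq2$
at $z_0$. As $2(m-1)\geq m$, Taylor expansion gives
\[
0=Q(z,G,G')-Q(z,F,F')=Q_y(z,F,F')(G'-F')+O((z-z_0)^m).
\]
The order of $G'-F'$ at $z_0$ is $m-1$, so $z_0$ is a root of $Q_y(z,F,F')$.
There are at most $3DN\leq6N\sqrt n$ such roots.
\end{proof}

\begin{theorem}\label{double}
Let $F,G$ be independent random polynomials of degree at most $N$, taking finitely many values,
with $\PP(F=G)=0$. Let $\Omega\subset\CC$ and $\rho>0$. Suppose that
\[
\PP(F(z)=w)\leq\rho,\qquad\PP(G(z)=w)\leq\rho
\]
for all $z\in\Omega$ and $w\in\CC$. Then
\begin{equation}
\PP(F-G\text{ has a multiple root in }\Omega)\leq70N\sqrt\rho.
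\end{equation}
\end{theorem}

\begin{proof}
Call this probability $\delta$ and put $m=\lceil1/(4\rho)\rceil$. Take independent samples
$F_1,\dots,F_m$ of $F$ and $G_1,\dots,G_m$ of $G$. Whenever $F_a-G_b$ has a multiple root in
$\Omega$, select one, $z_{ab}$, as a function of $(F_a,G_b)$. Call such a pair \emph{clean} if
none of the other $2m-2$ samples takes the value $F_a(z_{ab})$ at $z_{ab}$.
Since $(2m-2)\rho\leq1/2$, the expected number of clean pairs is at least $\delta m^2/2$.

Consider the graph whose edges are the clean pairs and whose vertices are the samples
occurring in them. Its vertices are distinct polynomials, and two edges at a common vertex have
different selected roots. By Lemma \ref{tangency}, every non-empty subgraph has a vertex of degree
at most $6N\sqrt{2m}$. Removing such vertices one at a time, we see that there are at most
$6N(2m)^{3/2}$ edges. Thus $\delta\leq34N/\sqrt m\leq70N\sqrt\rho$.
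\end{proof}

\section{Supports of invariant subspaces}

\subsection{The two-valued model}

\begin{definition}\label{model}
Let $A$ and $W$ be deterministic $N\times N$ complex matrices, with all entries of $W$ non-zero.
Let $Y_{j\ell}$ ($j\neq\ell$) be independent Bernoulli variables with parameter $p$, and let
$Y_{jj}=0$. We define the matrix $M$ by
\begin{equation}
M_{j\ell}=A_{j\ell}+Y_{j\ell}W_{j\ell},\qquad |Np-\log N|\leq c_0,
\end{equation}
where $c_0$ is fixed. A position with $Y_{j\ell}=1$ is called a \emph{jump}.
The subsets $R$ and $C$ of $\IN=\{1,\dots,N\}$ index the rows and the columns without jumps.
\end{definition}

We work with this model until the end of \S 5.1, and $N$ is always large.
``With high probability'' means with probability $1-o(1)$. All estimates are uniform in
$A$, $W$ and $p$, once $c_0$ is fixed. The transpose of $M$ is a model of the same kind, so
each statement about column vectors has a counterpart for row vectors.

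We put $B(z)=M-zI_N$, and write $A_j$, $M_j$ and $B_j(z)$ for the $j$-th rows.
The standard row vectors are $e_1,\dots,e_N$. For a space $V$ of column vectors, $V^\perp$ is
the space of row vectors $u$ with $uv=0$ for all $v\in V$, and similarly with rows and columns exchanged.
The \emph{support} of a vector is the set of its non-zero positions. The support of a subspace
is the union of the supports of its vectors. It is also the support of a generic vector of that subspace.

\begin{lemma}\label{poisson}
With high probability $R\cap C=\emptyset$. If $K\subset\IN$ has $\#K=\alpha N+O(1)$ with
$\alpha$ fixed, then $\#(R\cap K)$ and $\#(C\cap K)$ are asymptotically independent Poisson
variables with mean $\alpha\mu$.
\end{lemma}

\begin{proof}
We have $\mu=O(1)$ and $\PP(R\cap C\neq\emptyset)\leq N(1-p)^{2N-2}=o(1)$.
For fixed $r,r'$, any $r$ rows and $r'$ columns contain $(r+r')N+O(1)$ off-diagonal positions. Hence
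\begin{equation}\label{moments}
\EE\binom{\#(R\cap K)}{r}\binom{\#(C\cap K)}{r'}=\frac{(\alpha\mu)^{r+r'}}{r!\,r'!}+o(1),
\end{equation}
and the method of moments applies.
\end{proof}

\begin{lemma}\label{lo}
Let $Y_1,\dots,Y_k$ be independent Bernoulli variables with parameter $p\in(0,1/2]$, and let
$w_1,\dots,w_k\in\CC$ be non-zero. Then every atom of $\sum_iY_iw_i$ has mass at most $(1+kp)^{-1/2}$.
\end{lemma}

\begin{proof}
Write $Y_i=Y_i'Y_i''$ with independent Bernoulli variables of parameters $2p$ and $1/2$.
Condition on the $Y_i'$ and put $m=\sum_iY_i'$. Erd\H{o}s's Littlewood--Offord inequality
\cite{ER}, applied after a generic real projection, bounds each conditional atom by
$2^{-m}\binom{m}{\lfloor m/2\rfloor}\leq(m+1)^{-1/2}$. Moreover
\[
\EE\frac1{m+1}=\int_0^1(1-2px)^k\,dx\leq\frac{1-e^{-2kp}}{2kp}\leq\frac1{1+kp}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

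\begin{lemma}\label{sieve}
Let $f_1,\dots,f_n$ be independent random linear forms, taking finitely many values, on a
space $E$ of dimension at most $D\leq n$. Let $\mathcal S\subset E$ satisfy
$\PP(f_i(x)=0)\leq\beta$ for all $x\in\mathcal S$ and all $i$. Then the probability that some
$x\in\mathcal S$ has $\#\{i\mid f_i(x)\neq0\}\leq L$ is at most
\begin{equation}
\sum_{d\leq D}\binom nd\cdot\PP\big(\mathrm{Bin}(n-D,1-\beta)\leq L\big).
\end{equation}
\end{lemma}

\begin{proof}
Given such an $x$, choose among the forms vanishing at $x$ a basis $\{f_i\}_{i\in I}$ of their
span. Then $\#I\leq D$. The set of $x'\in\mathcal S$ annihilated by this basis is non-empty,
and at most $L$ forms are non-zero at any of its members.
Now fix $I$, condition on $\{f_i\}_{i\in I}$, and select one such $x'$ if it exists.
The other forms are non-zero at $x'$ independently, each with probability at least $1-\beta$.
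Summing over $I$ gives the bound.
\end{proof}

\subsection{Vectors that cannot be eigenvectors}

\begin{lemma}\label{expansion}
With high probability the following holds for all $k$ with $N^{0.995}\leq k\leq N/4$.
For every column vector $v$ with $\#\supp v=k$, the vector $Mv$ has more than
$L=\frac N{16}\min(kp,1)$ non-zero coordinates outside $\supp v$.
\end{lemma}

\begin{proof}
Fix $S$ with $\#S=k$. Apply Lemma \ref{sieve} to the vectors with support $S$ and the forms
$v\mapsto M_jv$ ($j\notin S$), with $D=k$ and $\beta=(1+kp)^{-1/2}$.
After summing over $S$, the failure probability for this $k$ is at most
\begin{equation}\label{union}
(eN/k)^{2k}\,\PP\big(\mathrm{Bin}(N-2k,1-\beta)\leq L\big).
\end{equation}
Since $1-\beta\geq\min(kp,1)/4$, the binomial variable has mean at least $2L$.
By Chernoff's inequality the second factor is at most $e^{-L/4}$.

If $kp\leq1$, then (\ref{union}) is at most $\exp(2k+k\log N/100-kNp/64)\leq e^{-k}$.
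If $1/p<k\leq N/\sqrt{\log N}$, it is at most $\exp(o(N)-N/64)$.
For larger $k$ we have $\beta=o(1)$, and (\ref{union}) is at most
$e^{2N}2^N\beta^{N/4}\leq e^{-N}$. The sum over $k$ is $o(1)$.
\end{proof}

\begin{proposition}\label{support}
With high probability, every $M$-invariant space of column vectors either is supported in $C$
or has support of size greater than $N/4$. The same holds for row vectors with $R$ in place of $C$.
\end{proposition}

\begin{proof}
Let $S$ be the support of a non-zero invariant subspace and put $k=\#S$. A generic vector $v$
of the subspace satisfies
\begin{equation}\label{small}
\supp v=S,\qquad M_jv=0\quad(j\notin S).
\end{equation}
Lemma \ref{expansion} excludes $N^{0.995}\leq k\leq N/4$. We therefore fix $S$ with
$k<N^{0.995}$, and bound the probability that (\ref{small}) has a solution while $S\not\subset C$.

Put $\tau=N^{0.004}$, so that $\tau kp^2N=o(1)$ and $\tau kp=o(1)$. Say that a row is \emph{hit} if it
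has a jump in a column of $S$. Reveal the rows outside $S$ one at a time. Let $E\subset\CC^S$
be the subspace annihilated by the revealed rows, and let $H$ count the revealed rows that are hit.
Define the weight to be $\tau^H2^{\dim E}$ if $\supp E=S$, and $0$ otherwise.
It starts at $2^k$, and it stays zero once it vanishes. Suppose that it is non-zero and that row $j$ is next.

\medskip
(a) Suppose that $A_j$ annihilates $E$. If the row is not hit, the weight is unchanged.
If it has exactly one jump in $S$, in column $\ell$, the new equation is $v_\ell=0$, and the weight
vanishes. So the expected multiplier is at most
\[
\gamma=(1-p)^k+\tau(kp)^2.
\]

(b) Suppose that $A_j$ does not annihilate $E$. If the row is not hit, $\dim E$ drops by one.
So the expected multiplier is at most $1/2+\tau kp\leq\gamma$.

\medskip
Finally, multiply the weight by $\tau$ for each hit row in $S$. Each of these $k$ rows contributes
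an expected factor at most $1+\tau kp\leq2$. If (\ref{small}) has a solution and $S\not\subset C$,
the final weight is at least $\tau$. By Markov's inequality this has probability at most
$\tau^{-1}4^k\gamma^{N-k}$. Moreover
\[
\gamma^{N-k}\leq\left\{(1-p)^{N-k}\exp(2\tau kp^2N)\right\}^k\leq(2\mu/N)^k.
\]
The sum over all $S$ is at most $\tau^{-1}\sum_k(8\mu)^k/k!=o(1)$.
\end{proof}

\begin{lemma}\label{flat}
With high probability there are no right eigenvector $v$ of $M$, index $j$ and number $t\neq0$
such that $W_{j\ell}v_\ell=t$ for at least $3N/4$ indices $\ell$.
\end{lemma}

\begin{proof}
Scale $v$ so that $t=1$. Fix $j$ and a set $S$ of size $\lfloor N/4\rfloor$ which is to contain
the exceptional indices, and put $w_\ell=1/W_{j\ell}$. Let $E=(\CC w+\CC^S)\times\CC$, and let
$\mathcal S$ consist of the pairs $(v,z)$ with $v=w$ outside $S$. If such a pair satisfies $Mv=zv$,
all the linear forms
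\[
(v,z)\mapsto M_iv-zw_i\qquad(i\notin S)
\]
vanish on it. Apply Lemma \ref{sieve} with $D=\#S+2$, $L=0$ and $\beta=(1+Np/2)^{-1/2}=o(1)$.
Summing over $j$ and $S$ gives the bound $N4^N\beta^{N/2-2}=o(1)$.
\end{proof}

\section{Concentration probability of eigenspaces}

We begin with a comparison between long and short random sums. Its proof is the Fourier argument of
Hal\'asz \cite{HA}, as used in \cite{KKS}. We need Kneser's inequality \cite{KN}: non-empty compact
subsets of a torus satisfy $|K+K'|\geq\min(1,|K|+|K'|)$ for the Haar probability measure.

\begin{lemma}\label{compare}
For every $s\in\mathbb N$ and $\theta>0$ there is $h\in\mathbb N$ with the following property.
Let $\xi_i,\xi_i'$ be independent copies of a random vector which takes finitely many values in a complex
vector space and has no atom heavier than $3/4$. Then
\begin{equation}
\max_x\PP\Big(\sum_{i=1}^h\xi_i=x\Big)\leq\theta\,\PP\Big(\sum_{i=1}^s(\xi_i-\xi_i')=0\Big).
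\end{equation}
\end{lemma}

\begin{proof}
Identify the additive group generated by the values with $\mathbb Z^r$. On the dual torus put
$\phi(t)=|\EE e^{2\pi\mathrm{i}\,t\cdot\xi_1}|$ and $\psi=(1-\phi^2)^{1/2}$.
The left side is at most $\int\phi^h$, and the probability on the right is $\sigma=\int\phi^{2s}$.

Since $2\psi(t)^2=\EE|1-e^{2\pi\mathrm{i}\,t\cdot(\xi_1-\xi_1')}|^2$, the function $\psi$ is subadditive.
Since $\int\psi^2=\PP(\xi_1\neq\xi_1')\geq1/4$, the set $\{\psi\leq1/4\}$ has measure less than one.
It contains the $m$-fold sum of $\{\psi\leq1/(4m)\}$. Kneser's inequality gives
\[
m\,|\{\psi\leq1/(4m)\}|\leq|\{\psi\leq1/4\}|\leq(16/15)^s\sigma.
\]
For $h\geq2s$ it follows that
\[
\int\phi^h\leq\left\{\frac{(16/15)^s}{m}+\Big(1-\frac1{16m^2}\Big)^{h/2-s}\right\}\sigma.
\]
Choose first $m$ and then $h$ large.
\end{proof}

From now on we fix $s=4000$, $\theta=e^{-384s}/128$ and the corresponding $h$.

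\begin{definition}
Let $\zeta_j=W_{j\ell}e_\ell$, where $\ell$ is uniform on $\IN$. Let $\Sigma_j$ and $\Sigma_j'$ be
independent, each a sum of $h$ independent copies of $\zeta_j$. For a fixed space $V$ of column vectors, put
\begin{equation}
\rho_j(V)=\max_y\PP(\Sigma_j\in y+V^\perp),\qquad\rho(V)=\max_j\rho_j(V).
\end{equation}
We call $V$ \emph{spread} if $\PP(\zeta_j\in y+V^\perp)\leq3/4$ for all $j$ and $y$.
We call a row of $M$ \emph{regular} if its number of jumps lies between $2h$ and $\sqrt N$.
\end{definition}

Each row is regular with probability $1-o(1)$. By Markov's inequality, with high probability at most
$N/8$ rows are not regular.

\begin{lemma}\label{dominate}
For every set $\mathcal B$ of row vectors,
\begin{equation}
\PP(\text{row $j$ is regular and }M_j\in\mathcal B)\leq2\sup_y\PP(y+\Sigma_j+\Sigma_j'\in\mathcal B).
\end{equation}
If $\mathcal B$ is a translate of $V^\perp$, this is at most $2\rho(V)$.
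\end{lemma}

\begin{proof}
In a regular row, mark an ordered $2h$-tuple of distinct jumps uniformly at random, and condition on
the set of unmarked jumps. The marked tuple is then uniform on a set of at least
$(N-\sqrt N)^{2h}\geq N^{2h}/2$ tuples. Its distribution is therefore at most twice the uniform
distribution on $\IN^{2h}$. For the last assertion, condition on $\Sigma_j'$.
\end{proof}

\begin{proposition}\label{structure}
With high probability, every eigenspace $V=\ker B(z)$ which is not supported in $C$ satisfies
$\rho(V)\leq N^{-6}$.
\end{proposition}

\begin{proof}
With high probability all such eigenspaces are spread. Indeed, for a generic $v\in V$,
Proposition \ref{support} bounds the atom of $\zeta_jv$ at zero, and Lemma \ref{flat} bounds the other atoms.

Let $\mathcal G$ be the event that the conclusion of Lemma \ref{expansion} holds for row vectors
and at most $N/8$ rows are not regular. Fix $i\in\IN$. Let $\mathcal P$ be the finite set of pairs
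$(z,V)$ which occur as an eigenvalue and its eigenspace for some value of $M$, and for which $V$ is spread
and $\rho_i(V)=\rho(V)>N^{-6}$. It suffices to show that
\begin{equation}\label{goal}
\sum_{(z,V)\in\mathcal P}\PP(\mathcal G,\ \ker B(z)=V)=o(1/N).
\end{equation}
We put
\[
k=\lfloor N^{0.998}\rfloor,\qquad k_0=\lceil64sk/\log N\rceil,\qquad t=k-k_0,
\]
and replace $t$ rows of $B(z)$ by $k$ auxiliary rows which are more likely to annihilate $V$.

\medskip\noindent
(1) \emph{The auxiliary rows.}
Let $Z$ be a sum of $s$ copies of $\zeta_i$ minus a sum of $s$ further copies, all independent.
Let $Z_1,\dots,Z_k$ be independent copies of $Z$, independent of $M$. Fix $(z,V)\in\mathcal P$,
and write $\rho=\rho(V)$ and $\sigma=\PP(Z\in V^\perp)$. Lemma \ref{compare}, applied modulo $V^\perp$, gives
\begin{equation}\label{gain}
N^{-6}<\rho\leq\theta\sigma.
\end{equation}
Let $H$ be spanned by fewer than $k$ possible values of $Z$. If $Z\in H$, then none of the $2s$ indices
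drawn for $Z$ can lie outside $\supp H$ and occur only once. So at least $s$ of the draws fall in
$\supp H$ or repeat an earlier draw. Hence
\[
\PP(Z\in H)\leq4^s(2sk/N)^s=O(N^{-8})\leq\sigma/2.
\]
It follows that, with probability at least $(\sigma/2)^k$, the rows $Z_1,\dots,Z_k$ are linearly
independent and belong to $V^\perp$.

\medskip\noindent
(2) \emph{Rows that can be removed.}
Assume this event, together with $\mathcal G$ and $\ker B(z)=V$. The row space of $B(z)$ is $V^\perp$, so
\[
\mathcal U=\{u\mid uB(z)\in\operatorname{span}(Z_1,\dots,Z_k)\}
\]
has dimension at least $k$. For $u\in\mathcal U$, the vector $uM$ has at most $2sk$ non-zero coordinates
outside $\supp u$. We have $k_0\geq N^{0.995}$ and $\frac N{16}\min(k_0p,1)\geq2sk$, so $\mathcal G$
excludes $k_0\leq\#\supp u\leq N/4$. Thus every subspace of $\mathcal U$ of dimension at least $k_0$
has support of size greater than $N/4$. This support contains at least $N/8$ regular indices.

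Choose regular indices $j_1,\dots,j_{t+1}$ successively, each in the support of the subspace of $\mathcal U$
on which the previously chosen coordinates vanish. There are at least $(N/8)^{t+1}$ such sequences.
For each of them, $u\mapsto(u_{j_1},\dots,u_{j_{t+1}})$ maps $\mathcal U$ onto $\CC^{t+1}$.
Hence each chosen row of $B(z)$ is a linear combination of the unchosen rows and $Z_1,\dots,Z_k$.

\medskip\noindent
(3) \emph{Recovering the eigenvalue.}
For a sequence $T$ of distinct indices, let $B^T(x)$ be the matrix with rows $B_j(x)$ ($j\notin T$)
and $Z_1,\dots,Z_k$. Let $\mathcal D_T(z,V)$ be the event that $\ker B^T(z)=V$ and that the rank
of $B^T(z)$ is smaller than the rank of $B^T(x)$ over $\CC(x)$. The minors of $B^T(x)$ have degree
at most $N$, so the rank drops at no more than $N$ points. Therefore
\begin{equation}\label{few}
\sum_{(z,V)\in\mathcal P}\PP(\mathcal D_T(z,V))\leq N\quad\text{for every }T.
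\end{equation}

Each sequence $T$ found in (2) has $\ker B^T(z)=V$. We can delete one of its indices so that
$\mathcal D_T(z,V)$ holds for the shortened sequence. Indeed, restoring a row does not change the kernel at $z$.
If the rank over $\CC(x)$ already exceeds $N-\dim V$, any index will do. Otherwise that rank is less
than $N$, and some removed row raises it because $\det B(x)\not\equiv0$.
A sequence of length $t$ arises in this way at most $(t+1)N$ times. So at least $16^{-k}N^t$ sequences
$T$ of length $t$ consist of regular indices and satisfy $\mathcal D_T(z,V)$.

\medskip\noindent
(4) \emph{Counting.}
For each of these sequences, the rows $j\in T$ are regular and satisfy $B_j(z)\in V^\perp$.
For fixed $T$, this event has probability at most $(2\rho)^t$ by Lemma \ref{dominate}, and it is
independent of $\mathcal D_T(z,V)$. Taking the expected number of such sequences, we obtain
\[
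\PP(\mathcal G,\ \ker B(z)=V)\,(\sigma/2)^k\,16^{-k}N^t\leq(2\rho)^t\sum_T\PP(\mathcal D_T(z,V)),
\]
where $T$ runs over the at most $N^t$ sequences of $t$ distinct indices. By (\ref{gain}),
\[
32^k\sigma^{-k}(2\rho)^t\leq(64\theta)^k\rho^{-k_0}\leq(64\theta)^kN^6e^{384sk}=2^{-k}N^6.
\]
By (\ref{few}), the sum in (\ref{goal}) is therefore at most $2^{-k}N^7$.
\end{proof}

\section{Eigenvalue degeneracy probability}

\subsection{Multiple eigenvalues in the two-valued model}

Let $V_C$ be the largest $M$-invariant space of column vectors supported in $C$, and let $U_R$ be the
largest $M$-invariant space of row vectors supported in $R$. Denote the characteristic polynomials of $M$
on these spaces by $\chi_C$ and $\chi_R$. Since $M$ agrees with $A$ in the rows $R$ and the columns $C$,
these objects depend only on $A$, $R$ and $C$. If $R\cap C=\emptyset$, then $V_C\subset U_R^\perp$, and
\begin{equation}\label{factor}
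\det(zI_N-M)=\chi_R(z)\,\chi_C(z)\,\chi(z),
\end{equation}
where $\chi$ is the characteristic polynomial of $M$ on $U_R^\perp/V_C$.

\begin{theorem}\label{main}
For the model of Definition \ref{model}, the following holds with high probability, uniformly in $A$ and $W$.
The factorization (\ref{factor}) is valid, and $\chi$ has no multiple root and no root in common with
$\chi_R\chi_C$. In particular, $M$ has a multiple eigenvalue if and only if $\chi_R\chi_C$ has a multiple root.
\end{theorem}

\begin{proof}
We exclude two possibilities.

\medskip\noindent
(1) \emph{A multiple eigenvalue $z$ with $\chi_R(z)\chi_C(z)\neq0$.}
No right eigenvector for $z$ is supported in $C$, and no left eigenvector is supported in $R$.
Outside an event of probability $o(1)$, Proposition \ref{structure} gives $\rho(\ker B(z))\leq N^{-6}$,
and Proposition \ref{support} gives a regular index $j$ in the support of a left eigenvector.
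Then $B_j(z)$ is a combination of the other rows, so $\ker B(z)$ equals the kernel $V_j(z)$ of the other rows.

It thus suffices to bound by $o(1/N)$, for fixed $j$, the probability of the following event:
row $j$ is regular, and some multiple eigenvalue $z$ satisfies $\ker B(z)=V_j(z)$ and $\rho(V_j(z))\leq N^{-6}$.
We condition on the other rows.

\medskip
(a) If $\dim V_j(z)\geq2$, then $V_j(z)$ contains a non-zero vector with $v_j=0$. So $z$ is an eigenvalue
of the principal submatrix without the index $j$. This leaves fewer than $N$ values of $z$, all determined
by the other rows. For each of them we need $M_j\in ze_j+V_j(z)^\perp$. By Lemma \ref{dominate}, the total
probability is at most $2N^{-5}$.

\medskip
(b) If $\dim V_j(z)=1$, then $V_j(z)$ is spanned by $g(z)$, where $g(x)$ is the column vector of the cofactors
of row $j$ of $B(x)$. This vector is determined by the other rows, and $\det B(x)=(M_j-xe_j)g(x)$.
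The eigenvalue lies in
\[
\Omega=\{x\in\CC\mid g(x)\neq0,\ \rho(\CC g(x))\leq N^{-6}\}.
\]
For a fixed row vector $y$, consider the independent polynomials
\[
F(x)=(y+\Sigma_j-xe_j)g(x),\qquad G(x)=-\Sigma_j'g(x).
\]
They have degree at most $N$. Their difference is a characteristic polynomial up to sign, so it is non-zero.
At each point of $\Omega$, their values have no atom heavier than $N^{-6}$. By Lemma \ref{dominate} and
Theorem \ref{double}, the probability that row $j$ is regular and $\det B(x)$ has a multiple root in $\Omega$
is at most $140N^{-2}$.

\medskip\noindent
(2) \emph{A common root of $\chi$ and $\chi_R\chi_C$.}
We use a row-counting argument in the style of \cite{FKS}. By Lemma \ref{poisson}, it suffices to treat the
event that $R\cap C=\emptyset$ and $\#R+\#C\leq L$, for each fixed $L$. Fix disjoint sets $R_0,C_0$ of total
size at most $L$. Let $\PP'$ denote probability conditioned on the absence of jumps in the rows $R_0$ and
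the columns $C_0$. The remaining $Y_{j\ell}$ are still independent. By (\ref{moments}), the probabilities of
these conditioning events have a bounded sum. Write $U=U_{R_0}$ and $V=V_{C_0}$, and fix one of the at most $L$
roots $z$ of $\chi_{R_0}\chi_{C_0}$. It is enough to show, uniformly, that $\PP'(\mathcal H)=o(1)$, where
$\mathcal H$ is the event that $R=R_0$, $C=C_0$, $\chi(z)=0$ and the conclusion of
Proposition \ref{support} holds.

For $j\notin R_0\cup C_0$, the space
\[
K_j=\{w\in U^\perp\mid B(z)w\in V+\CC e_j^{\mathsf T}\}
\]
does not depend on row $j$. Call $j$ \emph{exceptional} if $\#\supp K_j>N/4$ and $B_j(z)$ annihilates $K_j$.
Condition on the other rows and apply Lemma \ref{lo} to a generic vector of $K_j$. This shows that $j$ is
exceptional with $\PP'$-probability at most $(1+Np/5)^{-1/2}=o(1)$. By Markov's inequality, it remains to find
$N/4-L$ exceptional indices on $\mathcal H$.

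On $\mathcal H$, the number $z$ is an eigenvalue on $U^\perp/V$ and on its dual $V^\perp/U$. So there are
\[
v\in U^\perp\setminus V\text{ with }B(z)v\in V,\qquad u\in V^\perp\setminus U\text{ with }uB(z)\in U.
\]
The spaces $V+\CC v$ and $U+\CC u$ are invariant. By the maximality of $V$ and $U$ and by
Proposition \ref{support}, both have supports of size greater than $N/4$. Hence at least $N/4-L$ indices
$j\notin R_0\cup C_0$ have $u_j\neq0$. Take such a $j$. The space $K_j$ contains $V+\CC v$.
For $w\in K_j$, write $B(z)w=v_0+b\,e_j^{\mathsf T}$ with $v_0\in V$. Here $b=B_j(z)w$, because $j\notin C_0$.
Since $uB(z)w=0$ and $uv_0=0$, we get $bu_j=0$. Thus $b=0$, and $j$ is exceptional.
\end{proof}

\subsection{Arbitrary independent entries}

General distributions reduce to the two-valued model through a Bernoulli decomposition.
Decompositions of this kind are studied in \cite{AGKW}. We need the following elementary version.

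\begin{lemma}\label{decomposition}
Let $0<p\leq1/2$, and let a complex random variable $X$ have no atom heavier than $1-p$.
Then $X$ has the distribution of $a+Y(b-a)$, where $(a,b)$ is a random pair with $a\neq b$ almost surely,
and $Y$ is an independent Bernoulli variable with parameter $p$.
\end{lemma}

\begin{proof}
Suppose first that no atom is heavier than $1/2$. Using a Borel isomorphism between $\CC$ and $\mathbb R$ and
a quantile function, represent $X$ as $Q(t)$, where $t$ is uniform on $(0,1)$ and the level sets of $Q$ are
intervals of length at most $1/2$. Take $a=Q(t)$ and $b=Q(t+1/2\bmod1)$.

Otherwise there is an atom $x$ of mass $m\in(1/2,1-p]$. Let $\xi$ have the distribution of $X$ given $X\neq x$,
and choose $\alpha\in[0,1]$ with $\alpha(1-p)+(1-\alpha)p=m$. Take $(a,b)=(x,\xi)$ with probability $\alpha$,
and $(a,b)=(\xi,x)$ otherwise.
\end{proof}

\begin{theorem}\label{lower}
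There is a sequence $\varepsilon_N\to0$ with the following property. Let $p\in[0,1]$, and let $X$ be an
$N\times N$ matrix with independent complex entries such that
\begin{equation}\label{atoms}
\PP(X_{j\ell}=x)\leq1-p\qquad(j\neq\ell,\ x\in\CC).
\end{equation}
Then, with $\mu=N(1-p)^N$,
\begin{equation}
\PP(X\text{ has $N$ distinct eigenvalues})\geq(1+2\mu)e^{-2\mu}-\varepsilon_N.
\end{equation}
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to prove the bound with an error $o(1)$ along any sequence of such
matrices with $\mu\to\mu_\infty\in[0,\infty]$. There is nothing to prove if $\mu_\infty=\infty$.

If $0<\mu_\infty<\infty$, then $Np-\log N$ is bounded. Apply Lemma \ref{decomposition} independently to the
off-diagonal entries, and condition on all the pairs $(a,b)$ and on the diagonal. We obtain the model of
Definition \ref{model}, with $W_{jj}=1$. Since $\deg(\chi_R\chi_C)\leq\#R+\#C$, Theorem \ref{main} and
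Lemma \ref{poisson} bound the conditional probability of distinct eigenvalues below by
\[
\PP(\#R+\#C\leq1)-o(1)=(1+2\mu)e^{-2\mu}-o(1).
\]
The error is uniform, so we may average over the conditioning.

If $\mu_\infty=0$, then for every fixed $c$, the condition (\ref{atoms}) eventually holds with $(\log N+c)/N$
in place of $p$. Apply the previous case and let $c\to\infty$.
\end{proof}

\begin{theorem}\label{iid}
Let the entries of an $N\times N$ matrix $X$ be independent, with a common distribution on $\CC$ which may
depend on $N$. Choose $a$ maximizing $\PP(X_{11}=a)$, and put $p=\PP(X_{11}\neq a)$ and $\mu=N(1-p)^N$.
Then, uniformly over all distributions, the probability that $X$ has $N$ distinct eigenvalues is
\begin{equation}
\begin{cases}
(1+2\mu)e^{-2\mu}+o(1),&a=0,\\
(1+\mu)(1+\mu+\mu^2)e^{-2\mu}+o(1),&a\neq0.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
We may again assume $\mu\to\mu_\infty$. The case $\mu_\infty=0$ follows from Theorem \ref{lower}.
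The number of rows equal to $(a,\dots,a)$ is binomial with mean $\mu$. If $\mu_\infty=\infty$, there are three
such rows with high probability, and then zero is a multiple eigenvalue.

Let $0<\mu_\infty<\infty$. For $j\neq\ell$, write $X_{j\ell}=a+Y_{j\ell}W_{j\ell}$, where $W_{j\ell}$ is
independent of $Y$ and has the distribution of $X_{11}-a$ given $X_{11}\neq a$. Theorem \ref{main} applies
after conditioning on $W$ and the diagonal. The expected number of $j\in R\cup C$ with $X_{jj}\neq a$ is at most
$2Np(1-p)^{N-1}=o(1)$. So with high probability every entry in the rows $R$ and the columns $C$ equals $a$,
and $R,C\neq\IN$. For $v$ supported in $C$ we then have
\[
Xv=a\Big(\sum_\ell v_\ell\Big)(1,\dots,1)^{\mathsf T},
\]
and similarly for row vectors supported in $R$.

If $a=0$, it follows that $\chi_R\chi_C=z^{\#R+\#C}$. Lemma \ref{poisson} gives the first formula.

If $a\neq0$, the spaces $V_C$ and $U_R$ consist of the vectors on $C$ and $R$ with coordinate sum zero. Hence
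$\chi_R\chi_C=z^d$, where
\[
d=\max(\#R-1,0)+\max(\#C-1,0).
\]
We have $d\leq1$ exactly when both counts are at most one, or one of them is two and the other is at most one.
By Lemma \ref{poisson}, this has probability
\[
\left\{(1+\mu)^2+2\cdot\frac{\mu^2}{2}(1+\mu)\right\}e^{-2\mu}+o(1),
\]
which is the second formula.
\end{proof}

For small $\mu$, the limiting degeneracy probability behaves as $2\mu^2$ when $a=0$, and as $\mu^3/3$ when $a\neq0$.

\begin{example}
Take $A=0$ and $W_{j\ell}=1$, with $p=(\log N+c+o(1))/N$. Then $M$ is the adjacency matrix of the directed
Erd\H{o}s--R\'enyi graph without loops. By Theorem \ref{main}, with high probability all its non-zero eigenvalues
are simple, and the algebraic multiplicity of zero is the number of sources plus the number of sinks.
This multiplicity is asymptotically Poisson with mean $2e^{-c}$.
\end{example}

\begin{example}
Take the same $p$ and $W$, and fix $\alpha\in[0,1]$. Let $A$ be diagonal, with $A_{jj}=0$ for
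$j\in K=\{1,\dots,\lfloor\alpha N\rfloor\}$ and $A_{jj}=j$ otherwise. When $R\cap C=\emptyset$, we have
$\chi_R\chi_C=\prod_{j\in R\cup C}(z-A_{jj})$. This has a multiple root exactly when $R\cup C$ contains at least
two elements of $K$. By Theorem \ref{main} and Lemma \ref{poisson}, the probability of distinct eigenvalues tends to
\[
(1+\alpha\lambda)e^{-\alpha\lambda},\qquad\lambda=2e^{-c}.
\]
Together with Theorem \ref{lower}, this shows that the possible limits under (\ref{atoms}) form exactly the interval
$[(1+\lambda)e^{-\lambda},1]$.
\end{example}

\section{Discussion}

Among matrices with independent entries and a given bound on the off-diagonal atoms, the model of
Proposition \ref{shimura} has asymptotically the largest degeneracy probability. For identically distributed
entries, only the mass of the largest atom and whether it lies at the origin affect the limit.

Two restrictions remain. The errors are additive, so the theorems do not give the order of the degeneracy
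probability when $\mu\to0$. The proofs also use the independence of the rows, so they do not cover the symmetric
model of \cite[\S 5]{SH}. In a complex symmetric matrix the characteristic polynomial is quadratic in a row,
and Theorem \ref{double} does not apply directly.

\end{document}
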